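# How Much Can Kernel Methods Gain by Learning a Metric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular account of feature learning holds that a neural network behaves like a kernel method with a learned Mahalanobis metric. In this account, the right metric is the average gradient outer product (AGOP). Existing guarantees concern targets of low rank or few variables, and existing lower bounds concern particular metrics.

Which metric is best for a general target? Can the best metric match a neural network? We answer both questions for Gaussian covariates in high dimension. We prove a lower bound on the risk that holds for every metric, even one chosen with full knowledge of the target. Ridge regression with the AGOP of the target attains this bound, up to a factor $d^{o(1)}$ in the sample size. The result needs a condition on the partial traces of the target, which cannot be dropped.

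We then exhibit, for every odd $k\ge7$, targets that a gradient-trained two-layer network learns from $\tilde O(d^5)$ samples, while every metric needs $d^{k-o(1)}$. For wider targets, a statistical separation persists even when the metric is fitted on the same sample as the predictor.

## 1 Introduction

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$ and wish to estimate $f(x)=\mathbb E[y\mid x]$. A simple way to adapt a kernel method to $f$ is to measure distances through a positive semidefinite matrix $M$, the *metric*. For a radial kernel this gives

$$K_{M,\nu}(x,x')=\int \exp\Big(-\frac t2\,(x-x')^\top M(x-x')\Big)\,\nu(\mathrm dt),$$

where $\nu$ is a probability measure on $[0,\infty)$. The Gaussian, Laplace and Matérn kernels have this form. Whatever the loss and the ridge penalty, the fitted predictor lies in

$$\mathcal F_{\rm rad}(M,\nu):=\mathrm{span}\big\{K_{M,\nu}(x_i,\cdot\,):\ i\le n\big\}.$$

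For an inner-product kernel, it lies in

$$\mathcal F_{\rm ip}(M):=\mathrm{cl}\Big\{\sum_{i=1}^n g_i(\langle Mx_i,\cdot\,\rangle):\ g_i:\mathbb R\to\mathbb R\Big\},$$

where the summands are square integrable and the closure is in $L^2$. For Gaussian covariates, this class also describes two-layer random features models whose Gaussian weights have a learned covariance, as in [GMRM24].

The usual candidate for $M$ is the AGOP

$$G:=\mathbb E\big[\nabla f(x)\nabla f(x)^\top\big].$$

It has a long history in dimension reduction [HJPS01, TWKS14]. Recursive feature machines alternate between fitting a kernel predictor and replacing $M$ by the AGOP of the fit. They were proposed as a model of feature learning in neural networks [RBPB24].

When $f$ depends on a few linear forms, $G$ identifies them, and its usefulness is clear. When $G$ has large rank, it is not clear why a second moment of the gradient should be the right summary of $f$. Could another metric save a polynomial factor in the sample size? Could it close the gap with neural networks?

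### 1.1 Overview

*(1) The AGOP is an optimal metric.* Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G$, and expand $f$ in Hermite polynomials in the corresponding basis. Assign the cost $1/(g_{j_1}\cdots g_{j_\ell})$ to the term with indices $j_1,\dots,j_\ell$. Up to factors $d^{o(1)}$, ridge regression with metric $G$ learns the terms of cost at most $n$ (Theorem 1). Under a trace condition, no metric achieves a smaller risk (Theorem 2). This holds target by target.

*(2) The optimal metric can be far worse than a network.* For a sum of $d$ orthogonal neurons, the gap in sample complexity can be any power of $d$ (Theorem 3). For a sum of $d^{5/4}$ random neurons, such a gap persists against metrics that depend on the training sample (Theorem 4).

The lower bound in (1) has two parts. First, order the eigenvectors of $M$ by decreasing eigenvalue. Whatever these eigenvalues are, $n$ samples cannot fit the terms with $j_1\cdots j_\ell\gg n$. Second, $G$ captures as much energy as the remaining terms carry, even though its eigenbasis may be unrelated to that of $M$.

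### 1.2 Notations and outline

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and for the $L^2$ norm of functions under $\mathsf N(0,I_d)$. The operator norm is $\|\cdot\|_{\rm op}$. The orthonormal Hermite polynomials are $h_\ell$. Limits are taken as $d\to\infty$, and $o_{\mathbb P}(1)$ denotes convergence to zero in probability.

Section 2 states the results and Section 3 compares them with earlier work. The proofs are in the appendices.

## 2 Rigorous results for learned metrics and neural networks

### 2.1 The model

Let $x_i\sim\mathsf N(0,I_d)$ and $y_i=f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathsf N(0,\tau^2)$ and $\tau$ fixed. The target and the sample size depend on $d$. We assume, for a constant $C_0$,

$$\|f\|\le1,\qquad \operatorname{Tr}G=\mathbb E\|\nabla f(x)\|^2\le C_0,\qquad n\le d^{C_0}.$$

Let $T_\ell$ be the symmetric tensor of Hermite coefficients of $f$ of degree $\ell$, normalized so that $\|f\|^2=\sum_\ell\|T_\ell\|^2$. Writing these tensors in an eigenbasis of $G$, define the energy of cost above $N$:

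$$\mathcal E(N):=\sum_{\ell\ge0}\ \sum_{j_1,\dots,j_\ell}(T_\ell)_{j_1\dots j_\ell}^2\ \mathbf 1\{g_{j_1}\cdots g_{j_\ell}<1/N\}.$$

This function is nonincreasing and does not depend on the choice of eigenbasis.

A *matching* $\pi$ is a possibly empty set of disjoint pairs of slots of a tensor $T$. Given symmetric matrices $Q=(Q_e)_{e\in\pi}$, the *partial trace* $T[\pi;Q]$ is the tensor obtained by contracting each pair $e$ with $Q_e$. Set

$$R_k:=\max\Big\{1,\ \sup\big\{\|T_\ell[\pi;Q]\|:\ \ell\le k,\ \pi,\ \max_e\|Q_e\|_{\rm op}\le1\big\}\Big\}.$$

**Assumption 1.** For every fixed $k$, $R_k=d^{o(1)}$.

This condition excludes targets built from quadratic forms of large rank, but it allows $G$ to have full rank. For example, let $f=\sum_j\sigma_j(\langle u_j,\cdot\rangle)$ with orthonormal $u_j$ and odd $\sigma_j$. Then $T_\ell=\sum_jc_{j\ell}u_j^{\otimes\ell}$ vanishes for even $\ell$. For odd $\ell$, a partial trace leaves a slot free and multiplies each $c_{j\ell}$ by a number in $[-1,1]$. Hence $R_k=1$.

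### 2.2 A sharp characterization of the best metric

**Theorem 1 (Risk of the AGOP metric).** *Fix $\nu\ne\delta_0$. Let $M$ be a deterministic matrix with $M\succeq G/\log^2d$ and $\operatorname{Tr}M=o(1)$, for instance $M=G/\log^2d$. Let $\hat f$ minimize*

$$\sum_{i=1}^n(y_i-g(x_i))^2+(\log d)\,\|g\|_{\mathcal H}^2$$

*over the reproducing kernel Hilbert space $\mathcal H$ of $K_{M,\nu}$. Then, for every $\delta>0$,*

$$\mathbb E\|\hat f-f\|^2\le\mathcal E(nd^{-\delta})+o(1).$$

**Theorem 2 (Lower bound for every metric).** *Fix $\delta>0$. The following bounds hold uniformly over all deterministic $M\succeq0$ and $\nu$, which may depend on $f$, $n$ and $d$.*

*(a) Under Assumption 1, for both $\mathcal F=\mathcal F_{\rm rad}(M,\nu)$ and $\mathcal F=\mathcal F_{\rm ip}(M)$,*

$$\mathbb E\inf_{g\in\mathcal F}\|f-g\|^2\ge\mathcal E(nd^{\delta})-o(1).$$

*(b) Without Assumption 1,*

$$\mathbb E\inf_{g\in\mathcal F_{\rm ip}(M)}\|f-g\|^2\ge\mathcal E(n^2d^{\delta})-o(1).$$

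Under Assumption 1, any risk that some metric achieves with $n$ samples is therefore achieved by the AGOP with $nd^{2\delta}$ samples, up to $o(1)$. The competitor may have any condition number and any bandwidth, and its coefficients may be chosen by an oracle. By conditioning, its metric may also be learned from an unlimited amount of independent data. For polynomials of bounded degree with bounded $R_k$, the proofs replace $d^\delta$ by a power of $\log d$.

As an example, take $f=\sum_ja_jh_k(\langle u_j,\cdot\rangle)$ with orthonormal $u_j$ and odd $k\ge3$. The eigenvalues of $G$ are $ka_j^2$. Up to the slack $d^{\pm\delta}$, the optimal risk is the total energy of the neurons with $|a_j|^{-2k}>n$.

Since $g_j\le C_0/j$, Theorem 1 also applies to the metric with the eigenvectors of $G$ and eigenvalues $C_0/(j\log^2d)$. Thus it suffices to know the ordered eigenvectors of $G$, and one spectrum serves for all targets.

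Assumption 1 cannot be dropped from (a), and the square in (b) cannot be improved. To see this, let $f=(\|x\|^2-d)/\sqrt{2d}$, so that $T_2=I/\sqrt d$ and $G=2I/d$. Then $\mathcal E(N)=1$ for $N<d^2/4$. However, $\mathcal F_{\rm ip}(I)$ contains the function with Hermite tensor $(n\sqrt d)^{-1}\sum_ix_ix_i^\top$, whose expected squared error is $(d+1)/n$.

### 2.3 Neural network models

Fix an odd $k\ge7$ and an unknown orthonormal basis $(u_j)_{j\le d}$. Consider

$$f(x)=\frac1{\sqrt d}\sum_{j=1}^d\sigma(\langle u_j,x\rangle),\qquad\sigma=\frac{h_3+h_k}{\sqrt2}.\tag{1}$$

We train the network $\sum_{r\le J}a_r\sigma(\langle w_r,x\rangle)$, of width $J=\lceil d\log^2d\rceil$, one layer at a time. Each step uses a fresh batch of $d^5$ samples, with empirical mean $\hat{\mathbb E}$.

1. Draw the $w_r$ independently and uniformly on the unit sphere.
2. Repeat $\lceil\log^2d\rceil$ times: replace each $w_r$ by the gradient of $w\mapsto\hat{\mathbb E}[y\,\sigma(\langle w,x\rangle)]$ at $w_r$, normalized to unit length.
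3. Minimize the empirical square loss over $\|a\|\le1$.

**Theorem 3 (Separation from every metric).** *For the target (1), the following hold.*

*(a) If $n\le d^{k-\delta}$ for a fixed $\delta>0$, then $\mathbb E\inf_{g\in\mathcal F}\|f-g\|^2\ge\frac12-o(1)$, uniformly over the classes $\mathcal F$ of Theorem 2.*

*(b) The trained network uses $O(d^5\log^2d)$ samples and satisfies $\|\hat f-f\|=o_{\mathbb P}(1)$.*

The exponent in (b) has not been optimized. The point is that it does not grow with $k$. Here $G$ is a multiple of the identity, so by Theorems 1 and 2 no metric improves on the sample exponent of the Euclidean one.

### 2.4 Metrics that depend on the sample

In Theorem 2 the metric must be independent of the centers $x_i$. To see why, let $m=\lceil d^{1/10}\rceil$, $\epsilon=d^{-1/5}$ and $\bar x_i=x_i/\|x_i\|$. For orthonormal $u_i$, the metric

$$M=\sum_{i\le m}(u_i+\epsilon\bar x_i)(u_i+\epsilon\bar x_i)^\top$$

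satisfies $M\bar x_i=\epsilon\,(u_i+\tilde O(d^{-1/5}))$ for all $i\le m$, with high probability. A metric that sees the sample can thus steer some centers onto the neurons of the target.

This stops helping when the target is wide enough. Let $K$ be any kernel such that

$$|K(z)-K(z')|\le C_1(1+\|z\|+\|z'\|)^{C_1}\|z-z'\|\qquad\text{for }z,z'\in\mathbb R^{2d},$$

with $C_1$ a constant. The Gaussian, Laplace and polynomial kernels qualify. With $A=\exp(d^{1/5})$, define

$$\mathcal F_{\rm all}:=\Big\{\sum_{i=1}^na_iK(M^{1/2}x_i,M^{1/2}\,\cdot\,):\ 0\preceq M\preceq AI,\ \|a\|_1\le A\Big\}.$$

**Theorem 4 (Separation with data reuse).** *Fix an odd $k\ge7$ and let $m=\lceil d^{5/4}\rceil$. Let $f=m^{-1/2}\sum_{j\le m}h_k(\langle u_j,\cdot\rangle)$, where the $u_j$ are uniform on the unit sphere, independent of each other and of the $x_i$. Then $\|f\|=1+o_{\mathbb P}(1)$, and the following hold.*

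*(a) For $n\le\binom dk$,*

$$\inf_{g\in\mathcal F_{\rm all}}\|f-g\|^2\ge1-n\Big/\binom dk-o_{\mathbb P}(1).$$

*(b) With $n=\lceil d^{5/2}\rceil$, least squares over the networks $m^{-1/2}\sum_{j\le m}h_k(\langle w_j,\cdot\rangle)$ with unit weights satisfies $\|\hat f-f\|=o_{\mathbb P}(1)$.*

Part (a) covers every iterate of a recursive feature machine with $\operatorname{Tr}M\le d$ and ridge parameter at least $\exp(-d^{1/6})$, however often it reuses the data. With $o(d^k)$ samples, all these iterates are asymptotically no better than the zero predictor.

## 3 Discussion

The effect of a *given* anisotropy on kernel methods is well studied. For covariates on a product of boundedly many spheres, [GMMM20, Appendix C] shows that ridge regression learns a polynomial when a product of effective dimensions, one per factor, is small compared with $n$. Our cost has this product form, with $1/g_j$ as the effective dimension. We also use their technique of grouping coordinates by scale and sorting polynomials by their degree in each group. Related results for power-law covariances appear in [WL25, RWL26]. Theorem 1 is a simple bound of this type.

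The main new step is Theorem 2, which optimizes over all spectra and all eigenbases. Dimension lower bounds such as [KMS20] do not give it, because they require the feature space to be chosen before the target.

Guarantees for AGOP-based methods have concentrated on low-dimensional structure. They cover low-rank matrix recovery [RBD25, CKLR26], sparse functions [ZDDF25] and subspace recovery in multi-index models [ZDDF26]. We know of no earlier result showing that the AGOP is optimal among all metrics for a given nonlinear target of large rank.

The closest separation is [ABKB26]. It gives a lower bound for any rotationally invariant base kernel, with the identity metric or a regularized AGOP metric. The argument uses the fact that these metrics commute with the rotations of a predictive subspace. Theorems 3 and 4 need no symmetry of the metric, so their gaps cannot be closed by replacing the AGOP with a better update. The positive halves of these two theorems use standard tools. The training procedure is a form of the tensor power method [AGH+14], and finer analyses of gradient training on additive models appear in [OSSW24].

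Our results have limits. They identify sample exponents at constant accuracy, for Gaussian covariates. Theorem 1 uses the AGOP of the target and does not assert that an algorithm finds it. Assumption 1 can fail for sums of many neurons with even components. Finally, the network guarantee in Theorem 4 is statistical rather than computational.

## A Technical background on Hermite tensors

Throughout the appendices, $k\ge1$ is a fixed integer, $d$ is large, and $L:=\log^2d$. Constants $c,C$ may depend on $k,C_0,C_1,\tau$. They depend on $\nu$ only in Appendix B.

Define the Hermite tensors by $e^{\langle w,x\rangle-\|w\|^2/2}=\sum_\ell\langle \mathrm{He}_\ell(x),w^{\otimes\ell}\rangle/\ell!$. For a tensor $T$ of order $\ell$, write $\mathsf H[T]:=\langle T,\mathrm{He}_\ell\rangle/\sqrt{\ell!}$. The map $\mathsf H$ is a contraction into $L^2$ and an isometry on symmetric tensors. Different orders give orthogonal functions, and $\mathsf H[u^{\otimes\ell}]=h_\ell(\langle u,\cdot\rangle)$ for unit $u$.

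We have $f=\sum_\ell\mathsf H[T_\ell]$. If $T^{(1)}$ denotes the $d\times d^{\ell-1}$ flattening of $T$, differentiation gives

$$G=\sum_{\ell\ge1}\ell\,T_\ell^{(1)}T_\ell^{(1)\top},\qquad\text{and hence}\qquad\sum_{\ell>k}\|T_\ell\|^2\le C_0/k.\tag{2}$$

For $z\sim\mathsf N(\mu,I-B)$, the generating function has mean $e^{\langle w,\mu\rangle-w^\top Bw/2}$. Therefore

$$\mathbb E\langle T,\mathrm{He}_\ell(z)\rangle=\sum_\pi\big\langle T[\pi;-B],\ \mu^{\otimes(\ell-2|\pi|)}\big\rangle.\tag{3}$$

The case $B=I$ expands $\mathrm{He}_\ell$ in monomials.

We use hypercontractivity [OD14] in the following form. Let $F$ be a polynomial of degree at most $k$ in independent Gaussians or uniform signs, with values in a Euclidean space. Then $\|F\|_{L^p}\le(p-1)^{k/2}\|F\|_{L^2}$ for $p\ge2$.

**Lemma 1.** *Let $A$ be a tensor of order $r\le k$. Suppose $\|A[\pi;Q]\|\le\rho$ for every matching $\pi$ and all diagonal $Q_e$ with $\|Q_e\|_{\rm op}\le1$. If $s$ is uniform on $\{\pm1\}^d$, then $\mathbb E\langle A,s^{\otimes r}\rangle^2\le C\rho^2$.*

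*Proof.* By the moment–cumulant formula, $\mathbb E[s_{j_1}\cdots s_{j_{2r}}]$ is a linear combination of the indicators that $(j_1,\dots,j_{2r})$ is constant on the classes of a partition of the $2r$ slots. Only partitions into classes of even size occur, and the coefficients are bounded in terms of $r$.

Fix such a partition and split each class into pairs. Equality between the indices of two pairs can be imposed by $\mathbf 1\{j=j'\}=\mathbb E[\eta_j\eta_{j'}]$, with a fresh sign vector $\eta$. The contribution of the partition is thus an average of contractions of $A\otimes A$ along a perfect matching, with a diagonal sign matrix on each pair.

Pairs within one copy of $A$ produce a partial trace of that copy. The remaining pairs form an inner product of the two results, up to signs and a permutation of slots. By Cauchy–Schwarz, each contraction is at most $\rho^2$ in absolute value. ∎

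## B Proof of Theorem 1: upper bound for the AGOP metric

**Step 1. A leave-one-out bound.** We recall an argument of [Zha03]. Fit $n+1$ points with penalty $\lambda=\log d$ and kernel matrix $K$. The leave-one-out residual at point $i$ is the fitted residual divided by $\lambda[(K+\lambda I)^{-1}]_{ii}$. Since $K_{ii}=1$, this divisor is at least $\lambda/(1+\lambda)$.

The sum of squared fitted residuals is at most the objective value at any fixed $g\in\mathcal H$. By exchangeability,

$$\tau^2+\mathbb E\|\hat f-f\|^2\le(1+\lambda^{-1})^2\Big(\tau^2+\|f-g\|^2+\frac{\lambda\|g\|_{\mathcal H}^2}{n+1}\Big).\tag{4}$$

**Step 2. A polynomial approximation.** Let $N=n/L^{k+1}$. Let $p=\sum_{\ell\le k}\mathsf H[T'_\ell]$ consist of the terms of $f$ of degree at most $k$ with $g_{j_1}\cdots g_{j_\ell}\ge1/N$. By (2), $\|f-p\|^2\le\mathcal E(N)+C_0/k$.

Each $T'_\ell$ is the image under $(G^{1/2})^{\otimes\ell}$ of a tensor of squared norm at most $N$. Since $G\preceq LM$, we can write $G^{1/2}=\sqrt L\,M^{1/2}U$ with $\|U\|_{\rm op}\le1$. Hence $T'_\ell=(M^{1/2})^{\otimes\ell}W_\ell$ with $\|W_\ell\|^2\le NL^k$.

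Put $z=M^{1/2}x$. By (3),

$$\langle T'_\ell,\mathrm{He}_\ell(x)\rangle=\sum_\pi\big\langle W_\ell[\pi;-M],\ z^{\otimes(\ell-2|\pi|)}\big\rangle.$$

The Frobenius norm of $M$ is at most $\operatorname{Tr}M\le1$, so these partial traces have norm at most $\|W_\ell\|$. Therefore $p=\sum_{r\le k}\langle A_r,z^{\otimes r}\rangle$ with $\|A_r\|^2\le CNL^k$.

**Step 3. An element of $\mathcal H$.** The kernel $K_{M,\nu}$ has the features $e^{-t\|z\|^2/2}(t^r/r!)^{1/2}z^{\otimes r}$, indexed by $r\ge0$ and $t\sim\nu$. Choose a compact interval $\mathcal I\subset(0,\infty)$ with $\nu(\mathcal I)>0$, and set

$$g(x)=\frac{p(x)}{\nu(\mathcal I)}\int_{\mathcal I}e^{-t\|z\|^2/2}\,\nu(\mathrm dt).$$

Then

$$\|g\|_{\mathcal H}^2\le\nu(\mathcal I)^{-2}\int_{\mathcal I}\sum_{r\le k}r!\,t^{-r}\|A_r\|^2\,\nu(\mathrm dt)\le CNL^k.$$

Also $|g-p|\le C\|z\|^2|p|$, so hypercontractivity gives $\|g-p\|\le C\operatorname{Tr}M=o(1)$.

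Substituting in (4) gives $\mathbb E\|\hat f-f\|^2\le\mathcal E(N)+C_0/k+o(1)$. For large $d$ we have $N\ge nd^{-\delta}$. As $k$ is arbitrary, the theorem follows. ∎

## C Proof of Theorem 2: lower bound for every metric

### C.1 Preliminaries

Write $R=R_k$, and let $P$ be the orthogonal projection onto $\mathcal F$. Rotations change neither $R$ nor the law of the data. We may therefore assume $M=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. In this appendix, tensors are written in this basis.

Divide $[d]$ into the *blocks* $J_q=[2^q,2^{q+1})\cap[d]$. Set $\kappa=k^2+2k$ and

$$m_0=\begin{cases}4^\kappa L&\text{for }\mathcal F_{\rm ip},\\ 4^\kappa R^2L^{k+1}&\text{for }\mathcal F_{\rm rad}.\end{cases}$$

A *box* is a product $\mathcal B=J_{q_1}\times\dots\times J_{q_\ell}$ of nonempty blocks, with $1\le\ell\le k$. There are at most $CL^{k/2}$ boxes. Slot $l$ is *long* if $2^{q_l}\ge m_0$, and *short* otherwise. The *volume* of a box is $v(\mathcal B)=\prod_{l\text{ long}}2^{q_l}$. Every tuple in $\mathcal B$ satisfies

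$$j_1\cdots j_\ell\le(2m_0)^k\,v(\mathcal B).\tag{5}$$

### C.2 Proof of Theorem 2

The theorem follows from two propositions, proved in the next two subsections.

**Proposition 1 (Large boxes are not fitted).** *Let $\mathcal B$ be a box of order $\ell$ and volume $v\ge nL^{2k+1}$, and let $u=\mathsf H[T_\ell\mathbf 1_{\mathcal B}]$. Then*

$$\mathbb E\|Pu\|\le C\rho L^{2k}\sqrt{n/v}+CL^{-(k+1)/2},$$

*where $\rho=R$ for $\mathcal F_{\rm rad}$ and $\rho=\min(R,v^{1/4})$ for $\mathcal F_{\rm ip}$.*

**Proposition 2 (Passing to the AGOP).** *Let $1\le\ell\le k$. Let $T'$ be a tensor of order $\ell$ and norm at most one, supported on tuples with $j_1\cdots j_\ell\le N_1$. Let $\Pi$ be the spectral projection of $G^{\otimes\ell}$ onto $[0,1/N_2)$. Then*

$$\|\Pi T_\ell\|\le\|T_\ell-T'\|+k\sqrt{2/\log d}+\sqrt{L^kN_1/N_2}.$$

Take $N=nR^2L^{6k}$ in part (a), and $N=n^2L^{12k}$ in part (b). Let $f_{\rm out}$ be the sum of $\mathsf H[T_\ell\mathbf 1_{\mathcal B}]$ over the boxes of volume greater than $N$. Summing Proposition 1 over these boxes gives $\mathbb E\|Pf_{\rm out}\|=o(1)$.

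The union of these boxes is invariant under permutations of slots, so $\langle f,f_{\rm out}\rangle=\|f_{\rm out}\|^2$. Consequently,

$$\|f-Pf\|^2\ge2\langle f-Pf,f_{\rm out}\rangle-\|f_{\rm out}\|^2\ge\|f_{\rm out}\|^2-2\|Pf_{\rm out}\|.$$

Now apply Proposition 2, with $T'$ the restriction of $T_\ell$ to the boxes of volume at most $N$. By (5), we may take $N_1=(2m_0)^kN$, and we set $N_2=L^{k+1}N_1$. Squaring, summing over $\ell\le k$ and using (2), we obtain

$$\mathcal E(N_2)\le\|f_{\rm out}\|^2+C_0/k+o(1)\le\mathbb E\|f-Pf\|^2+C_0/k+o(1).$$

Here $N_2=nd^{o(1)}$ in part (a) and $N_2=n^2d^{o(1)}$ in part (b). No error term depends on $M$ or $\nu$. As $k$ is arbitrary, the theorem follows. ∎

### C.3 Proof of Proposition 1

Write $T=T_\ell\mathbf 1_{\mathcal B}$, and number the long slots $1,\dots,r$. Since $v>1$, we have $r\ge1$. If $M$ vanishes on the block of some long slot, or if $\nu=\delta_0$ in the radial case, then $Pu=0$. We exclude these cases.

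**Step 1. Auxiliary blocks.** Call a pair of slots *admissible* if both are long and have the same block. Choose

- for each admissible pair $e$ with block $J_q$, a block $C_e$ among $J_{q-\kappa},\dots,J_{q-1}$;
- for each long slot $l$, a block $S_l$ among $J_{q_l-2\kappa},\dots,J_{q_l-\kappa-1}$.

We require these blocks to be distinct from each other and from those of $\mathcal B$. A greedy choice works, since each choice has $\kappa$ options and fewer than $\kappa$ blocks are involved in total. All chosen blocks have size at least $4^{-\kappa}m_0\ge L$.

Let $\bar\jmath_l=2^{q_l-\kappa}$. All indices in $S_l$ are smaller than $\bar\jmath_l$. All indices in $J_{q_l}$, and in each $C_e$ with $l\in e$, are at least $\bar\jmath_l$. Set $S=S_1\times\dots\times S_r$, so that $|S|\ge cv$, and define

$$\xi_i=(x_{i\beta_1}\cdots x_{i\beta_r})_{\beta\in S}.$$

By Gaussian and chi-square tail bounds, with probability $1-d^{-\omega(1)}$ we have

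$$\max_{i,j}x_{ij}^2\le L,\qquad\min_i\|\xi_i\|^2\ge2^{-k}|S|.\tag{6}$$

From now on we condition on magnitudes $(|x_{ij}|)$ satisfying (6). The signs remain independent and uniform.

Steps 2 and 3 reduce the problem to bounding

$$\Xi:=\sup_{a\in\mathbb R^n}\frac{(\sum_ia_ic_i)^2}{\|\sum_ia_iD_i\xi_i\|^2},\tag{7}$$

where the following two properties hold.

- **(i)** Each $D_i\succeq I$ is diagonal and does not depend on the signs.
- **(ii)** Each $c_i$ depends only on signs in the blocks of $\mathcal B$, and $\mathbb Ec_i^2\le C\rho^2L^k$.

**Step 2. Inner-product kernels.** Expanding each $g_i$ in Hermite polynomials shows that $\mathcal F_{\rm ip}(M)$ is the orthogonal sum over $\ell'$ of the spaces $\mathrm{span}_i\,\mathsf H[(Mx_i)^{\otimes\ell'}]$.

Split $T$ into at most $m_0^k\le CL^k$ pieces by fixing the indices $j_l$ of the short slots. For one piece $T^\circ$,

$$\|P\,\mathsf H[T^\circ]\|=\sup_a\frac{|\sum_ia_i\langle T^\circ,(Mx_i)^{\otimes\ell}\rangle|}{\|\sum_ia_i(Mx_i)^{\otimes\ell}\|}.$$

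This vanishes if some fixed index has $\lambda_{j_l}=0$. Otherwise, absorb the almost surely nonzero factor $\prod_{l\text{ short}}\lambda_{j_l}x_{ij_l}\prod_{l\le r}\lambda_{\bar\jmath_l}$ into $a_i$. In the denominator, keep only the entries whose short indices are the fixed ones and whose long indices lie in $S$.

Viewing $T^\circ$ as a tensor of order $r$, we get $\|P\,\mathsf H[T^\circ]\|^2\le\Xi$, with

$$(D_i)_{\beta\beta}=\prod_{l\le r}\frac{\lambda_{\beta_l}}{\lambda_{\bar\jmath_l}}\ge1,\qquad c_i=\Big\langle T^\circ,\ \bigotimes_{l\le r}\frac{Mx_i}{\lambda_{\bar\jmath_l}}\Big\rangle.$$

On $J_{q_l}$, the entries of $Mx_i/\lambda_{\bar\jmath_l}$ are bounded by $\sqrt L$.

Consider a partial trace of $T^\circ$ against diagonal matrices of norm at most one. It is a restriction of such a partial trace of $T_\ell$, so its norm is at most $R$. It vanishes unless all pairs are admissible, and contracting a pair in $J_q$ increases the norm by a factor at most $2^{q/2}$. So its norm is also at most $v^{1/4}$. Lemma 1 now gives (ii).

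**Step 3. Radial kernels.** Let $\varphi_i=K_{M,\nu}(x_i,\cdot)$, and define

$$b_j=b_j(t)=\frac{t\lambda_j}{1+t\lambda_j},\qquad B=\mathrm{diag}(b_1,\dots,b_d),\qquad\bar b_l=b_{\bar\jmath_l}.$$

Completing the square shows that, for every polynomial $g$,

$$\langle\varphi_i,g\rangle=\int\mathbb E_{z\sim\mathsf N(Bx_i,\,I-B)}[g(z)]\ \nu_i(\mathrm dt),$$

where $\nu_i(\mathrm dt)=\prod_j\big(\sqrt{1-b_j}\,e^{-b_jx_{ij}^2/2}\big)\,\nu(\mathrm dt)$. The measure $\nu_i$ is positive and does not depend on the signs. Set $w_i=\int\prod_{l\le r}\bar b_l\ \mathrm d\nu_i>0$.

The monomials $x_{\beta_1}\cdots x_{\beta_r}$, for $\beta\in S$, are orthonormal. Their inner products with $\varphi_i/w_i$ form the vector $D_i\xi_i$, where

$$(D_i)_{\beta\beta}=\frac1{w_i}\int\prod_{l\le r}b_{\beta_l}\ \mathrm d\nu_i\ge1.$$

The inequality holds because $b_j$ is nonincreasing in $j$. This gives (i).

In (3), a contracted pair contributes one factor of $b$, whereas $w_i$ contains two. We fix this by perturbing $u$. For admissible $e$, let

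$$\psi_e(x)=\frac1{|C_e|}\sum_{j\in C_e}\frac{1-x_j^2}{\lambda_j}.$$

Summing over the matchings made of admissible pairs, define

$$\tilde u=\frac1{\sqrt{\ell!}}\sum_\pi\Big(\prod_{e\in\pi}\psi_e\Big)\big\langle T[\pi;M],\ \mathrm{He}_{\ell-2|\pi|}\big\rangle.$$

The term $\pi=\emptyset$ is $u$. Let $\lambda_e$ be the largest eigenvalue of $M$ on the block of $e$. Then $\|\psi_e\|\le\sqrt{2/|C_e|}/\lambda_e$ and $\|T[\pi;M]\|\le R\prod_{e\in\pi}\lambda_e$. The factors in each term depend on disjoint coordinates, so

$$\|\tilde u-u\|\le CR/\sqrt{m_0}\le CL^{-(k+1)/2}.\tag{8}$$

By Bessel's inequality, $\|P\tilde u\|^2\le\Xi$ with $c_i=\langle\varphi_i,\tilde u\rangle/w_i$. It remains to check (ii).

Under $\mathsf N(Bx_i,I-B)$ the coordinates are independent, and $\psi_e$ has mean

$$\theta_e=\frac1{|C_e|}\sum_{j\in C_e}\frac{b_j-b_j^2x_{ij}^2}{\lambda_j}.$$

Apply (3) to each term of $\tilde u$, and collect the terms with the same overall matching. This gives

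$$\langle\varphi_i,\tilde u\rangle=\frac1{\sqrt{\ell!}}\int\sum_\pi\big\langle T[\pi;Q],\ (Bx_i)^{\otimes(\ell-2|\pi|)}\big\rangle\ \nu_i(\mathrm dt).\tag{9}$$

The sum is now over all matchings, with $Q_e=\theta_eM-B$ for admissible $e$ and $Q_e=-B$ otherwise. These matrices do not depend on the signs.

A pair joining different blocks contributes zero. A pair within a short block has $\|Q_e\|_{\rm op}\le1$. For an admissible pair $e=\{l,l'\}$, an index $a$ in its block and $j\in C_e$, we have $\lambda_j\ge\lambda_a$ and

$$0\le b_a-\frac{\lambda_a}{\lambda_j}b_j=b_a\,\frac{t(\lambda_j-\lambda_a)}{1+t\lambda_j}\le b_ab_j.$$

Together with (6), this yields $|(Q_e)_{aa}|\le(1+L)\,\bar b_l\bar b_{l'}$.

Finally, the entries of $Bx_i$ are bounded by $\sqrt L\,\bar b_l$ on the block of a long slot $l$, and by $\sqrt L$ everywhere. By Lemma 1 and the definition of $R$, the integrand in (9) has $L^2$ norm, over the signs, at most $CRL^{k/2}\prod_{l\le r}\bar b_l$. Minkowski's inequality gives (ii).

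**Step 4. Bounding $\Xi$.** We use the negative second moment identity [TV10] and a distance estimate for random tensors of the kind studied in [Ver20]. Let $z_i=D_i\xi_i$, and let $W_i$ be the span of the $z_{i'}$ with $i'\ne i$. By (i),

$$\mathrm{dist}(z_i,W_i)\ge\mathrm{dist}(\xi_i,D_i^{-1}W_i).$$

The space $D_i^{-1}W_i$ has dimension less than $n$ and is independent of the signs of $x_i$. The coordinates of $\xi_i$ are centered and uncorrelated, with variances at most $L^k$. So the projection of $\xi_i$ onto this space has second moment at most $nL^k$. By hypercontractivity with $p=L$, its squared norm exceeds $e^2nL^{2k}$ with probability at most $e^{-L}$.

In view of (6) and $v\ge nL^{2k+1}$, the event

$$\mathcal A=\Big\{\min_i\mathrm{dist}(z_i,W_i)^2\ge cv\Big\}$$

has probability $1-d^{-\omega(1)}$. On $\mathcal A$, the Gram matrix $\Gamma$ of the $z_i$ is invertible. Moreover,

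$$\Xi=\sum_{i,i'}c_i(\Gamma^{-1})_{ii'}c_{i'},\qquad(\Gamma^{-1})_{ii}=\mathrm{dist}(z_i,W_i)^{-2}\le C/v.$$

Flip the signs of $x_i$ on the block $S_1$. This negates $z_i$. It preserves the law of the signs, the event $\mathcal A$, the other $z_{i'}$, and all of $c_1,\dots,c_n$. Hence the off-diagonal terms have mean zero, and

$$\mathbb E[\mathbf 1_{\mathcal A}\,\Xi]=\sum_i\mathbb E\big[\mathbf 1_{\mathcal A}(\Gamma^{-1})_{ii}\,c_i^2\big]\le C\rho^2L^k\,n/v.$$

On the exceptional events we use $\|Pu\|\le1$. In the inner-product case, summing over the pieces of Step 2 proves the proposition. In the radial case, it follows from (8). ∎

### C.4 Proof of Proposition 2

Let $\Lambda=L^{-1}\mathrm{diag}(1,1/2,\dots,1/d)$, so that $\operatorname{Tr}\Lambda\le2/\log d$. The support condition gives $T'=(\Lambda^{1/2})^{\otimes\ell}W$ with $\|W\|^2\le L^kN_1$. Consider

$$\Psi=G^{1/2}(G+\Lambda)^{-1/2},$$

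a contraction of the type used in [DR09] to smooth quantum states. Since $(G+\Lambda)^{-1/2}\Lambda^{1/2}$ is also a contraction, we have $\Psi^{\otimes\ell}T'=(G^{1/2})^{\otimes\ell}W'$ with $\|W'\|\le\|W\|$. Therefore

$$\|\Pi\,\Psi^{\otimes\ell}T'\|\le\sqrt{L^kN_1/N_2}.$$

Next we show that $\Psi$ barely moves $T_\ell$. By (2), $T_\ell^{(1)}T_\ell^{(1)\top}\preceq G+\Lambda$. Hence

$$\|(I-\Psi)T_\ell^{(1)}\|^2\le\|(G+\Lambda)^{1/2}-G^{1/2}\|^2=\operatorname{Tr}(2G+\Lambda)-2\operatorname{Tr}\big(G^{1/2}(G+\Lambda)^{1/2}\big)\le\operatorname{Tr}\Lambda.$$

The last step uses $(G+\Lambda)^{1/2}\succeq G^{1/2}$. Applying $\Psi$ to one slot at a time and using the symmetry of $T_\ell$, we get $\|T_\ell-\Psi^{\otimes\ell}T_\ell\|\le\ell\sqrt{\operatorname{Tr}\Lambda}$.

The claim follows by applying $\Pi$ to

$$T_\ell=(T_\ell-\Psi^{\otimes\ell}T_\ell)+\Psi^{\otimes\ell}(T_\ell-T')+\Psi^{\otimes\ell}T'.\qquad∎$$

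## D Proof of Theorem 3

For part (a), we have $R_{k'}=1$ for every $k'$ and $G=\frac{k+3}{2d}I$. Thus $\mathcal E(d^{k-\delta/2})\ge1/2$ for large $d$, and Theorem 2(a) applies. We turn to part (b).

**Step 1. The gradient.** For a unit vector $w$, let $c_j=\langle u_j,w\rangle$. Gaussian integration by parts gives

$$\mathbb E[y\,\sigma'(\langle w,x\rangle)x]=\mathbb E[\nabla f(x)\,\sigma'(\langle w,x\rangle)]+w\,\mathbb E[f(x)\,\sigma''(\langle w,x\rangle)].$$

The last term vanishes, because $\sigma''$ has Hermite degrees $1$ and $k-2$, while $f$ has degrees $3$ and $k$. The first term equals

$$d^{-1/2}\sum_j\chi(c_j)u_j,\qquad\chi(c)=\tfrac12(3c^2+kc^{k-1}).$$

By hypercontractivity, each summand of the empirical gradient has $L^p$ norm at most $C_p\sqrt d$. By the Marcinkiewicz–Zygmund inequality in Euclidean space, the error of a batch has $L^p$ norm at most $C_pd^{-2}$. Take $p$ to be a large constant and apply a union bound. With probability $1-o(1)$, all gradient errors during training have norm at most $d^{-1.9}$.

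**Step 2. Convergence of a neuron.** Let $j_*$ maximize $|c_j|$ at initialization, and track the ratio $\varrho=\max_{j\ne j_*}|c_j|/|c_{j_*}|$. Suppose $\varrho\le1$. Then $\chi(c_j)\le\varrho^2\chi(c_{j_*})$ for $j\ne j_*$, and $\chi(c_{j_*})\ge c_{j_*}^2\ge(1+d\varrho^2)^{-1}$.

The gradient error, relative to the leading coordinate, is thus at most $\zeta=d^{-1.4}(1+d\varrho^2)$. After the update, $c_{j_*}>0$ and the new ratio satisfies

$$\varrho'\le\frac{\varrho^2+\zeta}{1-\zeta}\le(1+3d^{-0.4})\varrho^2+3d^{-1.4}.$$

Call the neuron *good* if initially $\varrho\le1-d^{-1/4}$. For a good neuron, $1-\varrho$ grows by a factor of at least $1.4$ per step until $\varrho\le1/2$. From then on, $\varrho'\le\frac34\varrho+3d^{-1.4}$. At the end of training, $\varrho\le Cd^{-1.4}$, and so $\|w-u_{j_*}\|\le Cd^{-0.9}$.

**Step 3. Every direction is found.** Realize the initial weight as a normalized Gaussian vector. Its second largest absolute coordinate $s$ is at most $\log d$ with probability $1-o(1)$. Given $s$, the largest is distributed as $|\mathsf N(0,1)|$ conditioned to exceed $s$, which has density at most $s+1$. So a neuron is good with probability $1-o(1)$.

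By symmetry, it is good with a prescribed $j_*$ with probability at least $1/(2d)$. Since $J\ge d\log^2d$, every direction receives a good neuron with probability $1-o(1)$.

**Step 4. The second layer.** Give weight $d^{-1/2}$ to one good neuron per direction, and zero to the others. This vector $a$ has norm one. For unit vectors, $\|\sigma(\langle w,\cdot\rangle)-\sigma(\langle u,\cdot\rangle)\|\le C\|w-u\|$. The resulting network is therefore within $Cd^{-0.4}$ of $f$.

The label and the features have bounded fourth moments. Their empirical second-moment matrix thus has Frobenius error $O_{\mathbb P}(Jd^{-5/2})=o_{\mathbb P}(1)$. It follows that the empirical loss is within $o_{\mathbb P}(1)$ of the population loss, uniformly on $\|a\|\le1$. This proves (b). ∎

## E Proof of Theorem 4

Write $f=\mathsf H[T(U)]$, where $U=(u_j)_{j\le m}$ and $T(U)=m^{-1/2}\sum_ju_j^{\otimes k}$. The set

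$$\mathcal G=\Big\{U:\ \max_{i\ne j}|\langle u_i,u_j\rangle|\le d^{-0.45}\Big\}$$

has probability $1-o(1)$, and $\|f\|=1+o(1)$ on it.

**Step 1. One subspace.** Fix a subspace $V\subset L^2$ of dimension at most $n$, and let $F(U)=\|P_Vf\|$. Since $k$ is odd, the neurons are independent and centered as random elements of $L^2$. Hence $\mathbb EF^2=\mathbb E\|P_Vh_k(\langle u_1,\cdot\rangle)\|^2$.

The coefficients of $h_k(\langle u_1,\cdot\rangle)$ on the $\binom dk$ multilinear monomials of degree $k$ are centered and uncorrelated. They have a common variance, at most $1/\binom dk$. The remainder has mean squared norm at most $\binom k2\,\mathbb E\sum_au_{1a}^4=O(1/d)$. Therefore

$$\mathbb EF\le\Big(n\Big/\binom dk\Big)^{1/2}+O(d^{-1/2}).$$

**Step 2. Concentration.** Let $U,U'\in\mathcal G$ and $\Delta_j=u_j-u_j'$. Then

$$T(U)-T(U')=m^{-1/2}\sum_{l=0}^{k-1}\sum_ju_j^{\otimes l}\otimes\Delta_j\otimes(u_j')^{\otimes(k-1-l)}.$$

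The inner sum has squared norm $\sum_{i,j}\Gamma_{ij}\langle\Delta_i,\Delta_j\rangle$, where $\Gamma_{ij}=\langle u_i,u_j\rangle^l\langle u_i',u_j'\rangle^{k-1-l}$. Gershgorin's theorem gives $\|\Gamma\|_{\rm op}\le2$. So $F$ is $k\sqrt{2/m}$-Lipschitz on $\mathcal G$.

Extend $F|_{\mathcal G}$ to a function $\tilde F$ with values in $[0,2]$ and the same Lipschitz constant. Then $\mathbb E\tilde F\le\mathbb EF+2\mathbb P(\mathcal G^c)$.

On a product of unit spheres of $\mathbb R^d$, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-(d-2)s^2/2}$ [Led01]. Taking a deviation of $d^{-0.01}$ for $\tilde F$, we obtain, uniformly in $V$,

$$\mathbb P\Big(U\in\mathcal G,\ \ F(U)>\Big(n\Big/\binom dk\Big)^{1/2}+o(1)\Big)\le\exp(-c\,d^{2.23}).\tag{10}$$

**Step 3. All metrics.** Condition on the $x_i$, which are independent of $U$ and all have norm at most $d$ with high probability. By the assumption on $K$, changing $M^{1/2}$ by $\eta$ in operator norm changes an element of $\mathcal F_{\rm all}$ by at most $A^C\eta$ in $L^2$.

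So there is a set of at most $\exp(Cd^2\log A)=\exp(Cd^{2.2})$ metrics such that every element of $\mathcal F_{\rm all}$ is within $1/d$ of the span of the $n$ kernel sections for one of them. Apply (10) to each of these spans and take a union bound. Since $\mathrm{dist}(f,V)^2=\|f\|^2-\|P_Vf\|^2$, part (a) follows.

**Step 4. Least squares.** Condition on $U$ and fix $\epsilon>0$. Discretizing the weights gives a set $\mathcal N$ of networks with $\log|\mathcal N|\le Cmd\log d=o(n)$. Every network is within $1/d$ of a member of $\mathcal N$, both in $L^2$ and uniformly on $\{\|x\|\le d\}$.

Let $g\in\mathcal N$ satisfy $\|g-f\|\ge\epsilon$, and put $Z=\sum_i(g(x_i)-f(x_i))^2$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(|g(x)-f(x)|\ge\epsilon/2)\ge c$. Thus $Z\ge cn\epsilon^2$, except with probability $e^{-cn}$.

Given the covariates, the total squared loss of $g$ minus that of $f$ is Gaussian with mean $Z$ and variance $4\tau^2Z$. It is at least $Z/2$, except with probability $e^{-cZ}$. By a union bound, with probability $1-o(1)$ the mean empirical loss of every such $g$ exceeds that of $f$ by $c\epsilon^2$.

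The least-squares network has empirical loss at most that of $f$. The mean empirical loss of its neighbor in $\mathcal N$ differs from its own by $o_{\mathbb P}(1)$. With probability $1-o(1)$, this neighbor is therefore within $\epsilon$ of $f$. This proves (b). ∎
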